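# Robust Proper Learning of $k$ Gaussians to Near-Linear Error Needs Time $2^{k^{2-o(1)}}$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala showed that, for fixed $k$, a mixture of $k$ Gaussians can be fitted to $\epsilon$-corrupted data in polynomial time. We prove a limit on improving their error and running time together. Under the randomized Exponential Time Hypothesis, outputting at most $k$ Gaussians with total variation error $\epsilon^{0.98}$ takes time $2^{k^{2-o(1)}}$. This holds when the dimension $d$ and $1/\epsilon$ are sufficiently large polynomials in $k$, so it excludes running time $(d/\epsilon)^{O(k)}$.

The bound also holds when the target and the hypothesis both have identity covariances. There it is tight on our class of instances, and it disappears if one drops either the outliers or the requirement of a proper output.

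## 1 Introduction

### 1.1 Background and Motivation

A $k$-GMM is a mixture of at most $k$ Gaussians on $\mathbb R^d$. A learner for $k$-GMMs is *proper* if its output is again a $k$-GMM. It is *robust* if it tolerates an $\epsilon$-fraction of adversarial samples.

Bakshi et al. [BDJ+20] gave a robust proper learner for arbitrary $k$-GMMs. Liu and Moitra [LM20] independently gave one under additional assumptions. The algorithm of [BDJ+20] has error $O(\epsilon^{c_k})$, for a very small $c_k>0$, and runs in time $d^{O(k)}\mathrm{poly}_k(1/\epsilon)$. Liu and Moitra [LM21] later reached error $\tilde O(\epsilon)$ for bounded weights and variances, but with an improper output.

Statistical query lower bounds [DKS17] explain the factor $d^{O(k)}$. They do not explain the search in the tensor decomposition step of [BDJ+20], whose candidate list has size $(1/\epsilon)^{O(k^2)}$. That step handles components whose covariances are close to each other, which looks like a benign case.

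**Question 1.1.** *Is there a robust proper learner for $k$-GMMs whose error is nearly linear in $\epsilon$ and whose running time is $(d/\epsilon)^{O(k)}$?*

### 1.2 Our Results

We answer this question negatively under the randomized Exponential Time Hypothesis (rETH). We use Huber's contamination model, so the lower bounds also apply to the stronger adversaries of [BDJ+20].

**Definition 1.2 (Robust Proper Learner).** The learner receives $k,d,\epsilon$ and i.i.d. samples from $(1-\epsilon)\mathcal M+\epsilon\mathcal Q$, where $\mathcal M$ is a $k$-GMM and $\mathcal Q$ is arbitrary. It has *error* $\eta$ if, with probability at least $2/3$, it outputs a $k$-GMM $\widehat{\mathcal M}$ with $d_{\rm TV}(\widehat{\mathcal M},\mathcal M)\le\eta$.

Below, $C_0$ and $C_1$ are sufficiently large absolute constants, and
$$T(k)=2^{\,k^2/2^{C_1\sqrt{\log k}}}=2^{k^{2-o(1)}}.$$

**Theorem 1.3 (Main Result).** *Assume rETH. Fix an integer $C\ge C_0$ and let $\epsilon=k^{-C}$. No robust proper learner with error $\epsilon^{0.98}$ runs in time $T(k)$ for all large $k$. This holds even under the promise that $d\le\epsilon^{-3}$ and*
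$$\mathcal M=\frac1k\sum_{i=1}^k\mathcal N(0,\Sigma_i),\qquad \|\Sigma_i-I\|_F\le\tfrac12 .$$
*The hypothesis may use arbitrary weights, means and covariances.*

A large factor depending on $k$ in the error does not help.

**Corollary 1.4.** *Assume rETH, and let $a,b>0$ satisfy $a+b<2$. No robust proper learner for $k$-GMMs has error $2^{k^a}\epsilon^{0.99}$ and running time $(d/\epsilon)^{O(k^b)}$.*

For identity covariances we can locate the source of the hardness.

**Theorem 1.5 (Identity Covariances).** *Fix an integer $C\ge C_0$ and let $\epsilon=k^{-C}$. Consider uniform mixtures of $k$ identity-covariance Gaussians in dimension $d\le k$, with means of norm at most $\epsilon^{0.1}$. Call a hypothesis proper if it mixes at most $k$ identity-covariance Gaussians. For error $\epsilon^{0.98}$ and large $k$:*

1. *Under rETH, robust proper learning is impossible in time $T(k)$.*
2. *Robust proper learning is possible in time $2^{O(k^2\log k)}$.*
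3. *Robust improper learning is possible in time $\mathrm{poly}(k)$.*
4. *Proper learning without outliers is possible in time $2^{O(k\log k)}$.*

Part 1 is the new statement. Parts 2 and 3 follow from standard arguments, and part 4 follows from Fan and Li [FL23].

**Discussion.**

1. *Outliers square the exponent.* For the class in Theorem 1.5, an inverse-polynomial fraction of outliers raises the cost of proper learning from $2^{O(k\log k)}$ to $2^{k^{2\pm o(1)}}$, assuming rETH. Exhaustive search over the means becomes essentially optimal.

2. *The difficulty is not statistical.* Our proof produces an explicit $3k$-GMM $F$. Under rETH, time $T(k)$ does not suffice to tell whether $F$ is within $\epsilon$ of a $k$-GMM or farther than $\epsilon^{0.98}$ from all of them.

3. *Scope.* The lower bounds concern growing $k$, and they use the limit of $k$ output components. We have not optimized the constant $0.98$, but the proof does not reach arbitrarily small exponents. In particular, we do not show that the running time of [BDJ+20] is optimal for its own error $\epsilon^{c_k}$.

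### 1.3 Related Prior Work

The statistical query bound of [DKS17] has the form $d^{\Omega(k)}$. Moitra and Valiant [MV10] showed that parameter estimation needs a number of samples exponential in $k$.

The closest computational lower bounds come from continuous LWE [BRST21, GVV22]. In [BRST21], an $n$-dimensional lattice problem yields a mixture that is essentially supported on $\tilde O(\sqrt n)$ components. Exponential hardness assumptions for lattices therefore also point to an exponent near $k^2$, even for improper learners with constant error. However, those assumptions are not known to follow from rETH, and those components are very thin in one direction. Our lower bound rests on rETH alone, and it holds for identity covariances, on instances where improper learning is easy.

For uncorrupted identity-covariance mixtures, Do and Dao [DD26] give an improper learner with running time $\mathrm{poly}(d,k,1/\eta)$. He and Cheng [HC26] give a rate-optimal proper estimator for fixed $k$ and bounded means, which ends with an exhaustive search.

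Maximum likelihood for spherical mixtures is NP-hard on worst-case point sets [TD18]. Tensor rank and low-rank tensor approximation are also hard [Hås90, SWZ19]. These results do not directly give hardness of learning. A learning reduction must *sample* a distribution close to a $k$-GMM without knowing that GMM.

We use several known ideas. Extracting independent scalar products from a matrix product goes back to Strassen [Str87], and the use of progression-free sets to [RS78, CW90]. Routing networks are a standard way to make a reduction regular [PS94]. Encoding hard problems by rank constraints is familiar from matrix completion [Pee96].

### 1.4 Organization

Section 2 collects standard facts. Section 3 encodes satisfiability by a few matrix equations. Section 4 turns these equations into a moment problem. Section 5 passes between moments and Gaussian mixtures, and Section 6 proves the lower bounds. The upper bounds and numerical issues are treated in the appendices.

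### 1.5 Overview of Techniques

**Storing $k^{2-o(1)}$ bits in $k$ vectors.** A reduction that spends one component per variable cannot prove more than $2^{\Omega(k)}$. We instead store an assignment in an $n\times n$ matrix and verify it with $O(\log^2n)$ matrix operations. Each operation will cost $O(n)$ components.

**Hiding the solution.** Each mean consists of a *label* $x$ and a *payload* $y$. The means with a common label form a group, and the covariance of their payloads stores a matrix. We make both parts small. Up to error $\epsilon$, the mixture then depends on the payloads only through $\mathbb E[yy^\top]$ and $\mathbb E[x_v\,yy^\top]$. The labels are linearly dependent, and the unknown matrices cancel in these moments. A semidefinite program finds another measure with the same moments, and we sample from that one.

**Forcing multiplication.** Fourth moments are only coarsely visible. This is enough to make any accurate hypothesis spend $n+1$ components on every label, which exhausts its budget. Each group covariance then has the least possible rank. The resulting Schur complement identity says that one of its blocks is approximately the product of two others.

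**Arbitrary covariances.** A learner could evade this count by changing its covariances. To prevent that, we encode each mean as a covariance perturbation spread over many directions. Every Gaussian that carries significant weight then acts on certain quadratic statistics essentially by translation.

## 2 Preliminaries

**Basic Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $X\circ Y$ for the entrywise product. The standard Gaussian density is $\varphi$. We identify distributions with their densities.

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm solves 3SAT on $N$ variables in time $2^{cN}$. An *exact-one instance* is a list of equations $z_i+z_j+z_l=1$ over $\{0,1\}$, with repeated variables allowed.

**Fact 2.1** ([IPZ01, Sch78]). *Under rETH, satisfiability of exact-one instances with $N$ equations cannot be decided in randomized time $2^{o(N)}$.*

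Indeed, by the sparsification lemma it suffices to reduce from 3SAT with linear blow-up. Replace each clause $x\vee y\vee z$ by $\bar x+a+b=y+b+c=\bar z+c+e=1$, with fresh $a,b,c,e$. Enforce negations by $x+\bar x+f=1$ and $f+f+g=1$.

**Fact 2.2** ([Beh46]). *For large $n=2^\ell$, one can find in time $\mathrm{poly}(n)$ a set $S\subseteq\{0,\dots,n/2-1\}$ of size $n/2^{O(\sqrt\ell)}$ with no nontrivial three-term arithmetic progression.*

By discarding elements, we take $|S|$ to be a power of two.

**Fact 2.3** ([Ben65]). *Every permutation of $\{0,1\}^r$ is a composition of at most $2r-1$ layers, which can be found in time $2^{O(r)}$. A layer selects one coordinate and swaps some of the pairs that differ only in that coordinate.*

**Fact 2.4** (Hypercontractivity, see [O'D14]). *A polynomial $f$ of degree $r$ in a Gaussian vector satisfies $\|f\|_{L^p}\le(p-1)^{r/2}\|f\|_{L^2}$ for $p\ge2$.*

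Consequently, a quadratic $f$ satisfies
$$\Pr[f\ge\mathbb Ef]\ge1/324.\tag{2.1}$$
To see this, normalize a nonconstant $f$ to have mean $0$ and variance $1$. Then $\mathbb Ef^4\le81$, so $\mathbb E|f|\ge1/9$ by Hölder's inequality. Hence $\mathbb E\max(f,0)\ge1/18$, and Cauchy–Schwarz gives (2.1).

## 3 Satisfiability via Few Matrix Equations

In this section we encode $n^{2-o(1)}$ Boolean constraints by polylogarithmically many equations in $n\times n$ matrices.

**Definition 3.1 (Matrix System).** A matrix system has left unknowns $X_a$ and right unknowns $Y_b$ in $\mathbb R^{n\times n}$. Its *terms* $j=1,\dots,J$ are partitioned into nonempty equations $e$, which read
$$\sum_{j\in e}L_jR_j=C_e .$$
Here $L_j$ is a left unknown or a constant matrix, $R_j$ is a right unknown or a constant matrix, and $C_e$ is constant. Every unknown occurs in some term, and each product $X_aY_b$ occurs in at most one term.

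A solution is *balanced* if all unknowns are orthogonal matrices and
$$\sum_jL_j=\sum_jR_j=\sum_aX_a=\sum_bY_b=0 .$$

**Theorem 3.2.** *Let $\Phi$ be an exact-one instance with $N$ equations, where $N$ is large. In polynomial time one can construct a matrix system with $n=\sqrt N\,2^{O(\sqrt{\log N})}$, $J=O(\log^2n)$, and rational constants of norm $n^{O(1)}$, such that:*

1. *If $\Phi$ is satisfiable, the system has a balanced solution.*
2. *If some real matrices satisfy every equation to within $n^{-10}$ in norm, then $\Phi$ is satisfiable.*

### 3.1 Entrywise Products and Permutations

Choose the least $n=2^\ell$ for which the set of Fact 2.2 satisfies $n|S|\ge3N$. Index rows and columns by $\mathbb Z_n$, and put $\Omega=\mathbb Z_n\times S$. Let $D$ be the diagonal indicator matrix of $S$. Define two permutations of matrix entries by
$$(\mathsf CX)_{a,b}=X_{a,b-a},\qquad(\mathsf RX)_{a,b}=X_{a-b,b}.$$

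**Lemma 3.3.** *If $X$ and $Y$ are supported on $\Omega$, then $X\circ Y=\big(\mathsf C^{-2}[(\mathsf CX)(\mathsf C\mathsf RY)]\big)D$.*

*Proof.* Both sides vanish outside $\Omega$. For $s\in S$, the $(a,s)$ entry on the right is
$$[(\mathsf CX)(\mathsf C\mathsf RY)]_{a,a+2s}=\sum_{s_1\in S}X_{a,s_1}\,Y_{a+2s_1-2s,\;2s-s_1}.$$
A nonzero summand requires $s_1+s_2\equiv2s\pmod n$ for some $s_2\in S$. Both sides of this congruence lie in $[0,n)$, so they are equal. Thus $s_1=s_2=s$. ∎

A *circuit* has matrix-valued wires. Its gates add two wires, multiply a wire by a constant matrix on either side, or multiply two wires. It is *linear* if the last kind of gate is absent.

In a *$\tau$-noisy evaluation*, each gate may have its inputs and its output perturbed by norm at most $\tau$. A circuit for a map $f$ has *sensitivity* $s$ if every $\tau$-noisy evaluation, on any input $X$, ends within $s\tau$ of $f(X)$. Sensitivities add when circuits for isometries are composed.

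**Lemma 3.4.** *The maps $\mathsf C,\mathsf C^{-1},\mathsf R$ have linear circuits of size and sensitivity $O(\ell)$. Any permutation of the entries in $\Omega$ that fixes the other entries has a linear circuit of size $O(\ell^2)$ and sensitivity $O(n\ell^2)$.*

*Proof.* Let $P$ be the cyclic shift with $(XP)_{a,b}=X_{a,b-1}$. Let $E_i$ be the diagonal indicator of the indices whose $i$-th bit is $1$. Then $\mathsf C$ is the composition of the maps
$$X\mapsto(I-E_i)X+E_iXP^{2^i},\qquad 0\le i<\ell .$$
Each of these is an isometry with a circuit of size and sensitivity $O(1)$. For $\mathsf C^{-1}$, use $P^{-1}$. For $\mathsf R$, exchange the roles of rows and columns.

Now identify $\mathbb Z_n$ and $S$ with Boolean cubes, and apply Fact 2.3 to $\Omega$. Consider one layer, and let $Q$ be the indicator matrix of the cells it moves. Let $X'$ be obtained from $X$ by flipping the selected coordinate in all cells of $\Omega$. This takes one multiplication by a permutation matrix, on the left or on the right. The layer is the map
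$$X\mapsto X+Q\circ\big((X'-X)D\big).$$
Compute it by Lemma 3.3, with the constant first factor $\mathsf CQ$, whose norm is at most $n$. This gives size $O(\ell)$ and sensitivity $O(n\ell)$. There are $O(\ell)$ layers, and each is an isometry. ∎

### 3.2 Proof of Theorem 3.2

**The circuit.** Assign the $3N$ variable occurrences in $\Phi$ to distinct cells of $\Omega$, and let $U$ be the indicator matrix of these cells. Let $\pi_1$ cycle through the occurrences of each variable. Let $\pi_2$ cycle through the three cells of each equation. Both permutations fix the unused cells.

On input $X$, the circuit computes $Z=XD$ and then the left sides of
$$Z\circ Z-Z=0,\qquad\pi_1Z-Z=0,\qquad Z+\pi_2Z+\pi_2^2Z=U.\tag{3.1}$$
These equations are solvable exactly when $\Phi$ is satisfiable. The circuit has $O(\ell^2)$ gates, and only one of them multiplies two wires. On a $0/1$ input, every wire has norm at most $2n^2$.

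Suppose that a $\tau$-noisy evaluation satisfies (3.1) to within $\tau=n^{-6}$. By Lemma 3.4, the exact matrix $Z=XD$ satisfies the last two equations to within $o(1)$, and
$$\|Z\circ Z-Z\|\le O(\ell\tau)(1+\|Z\|).$$
Let $z$ be the largest absolute value of an entry of $Z$. Then $z^2-z\le O(n\ell\tau)(1+z)$, so $z\le2$. Therefore $\|Z\circ Z-Z\|=o(1)$, and every entry of $Z$ is within $o(1)$ of $\{0,1\}$. Rounding the entries gives an exact solution of (3.1).

**The system.** Give each wire $w$ two unknowns $X_w,Y_w$, linked by the equation $X_wI+(-I)Y_w=0$. Each gate and each condition in (3.1) becomes one equation with at most three terms. For example, the product gate becomes $X_uY_v+X_w(-I)=0$. A solution to within $\tau$ is a $\tau$-noisy evaluation.

**Orthogonal unknowns.** For even $n$, any matrix of operator norm at most $2$ is a sum of four orthogonal matrices. By the singular value decomposition, it suffices to check this for a diagonal $2\times2$ matrix. Such a matrix equals $cI+c'\,\mathrm{diag}(1,-1)$ with $|c|,|c'|\le2$. The first summand is a sum of two rotations, and the second is a sum of two reflections.

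Replace every unknown by $n^2$ times a sum of four new unknowns, and expand. Divide the equation of the product gate by $n^4$. All remaining scalars can be absorbed into constant factors. The products of two unknowns are now sixteen distinct pairs. If $\Phi$ is satisfiable, there is an orthogonal solution. Conversely, a solution to within $n^{-10}$ gives a solution of the previous system to within $n^{-6}$.

**Balancing.** Add a copy of the system, on fresh unknowns, in which every constant factor $L_j$ or $R_j$ is negated. The negative of a solution of the original system solves the copy. Together the two solutions are balanced. ∎

## 4 Hiding Matrix Equations in Moments

In this section we construct a measure that can be computed without solving a given matrix system, and whose $k$-atom approximations encode solutions.

Fix a system with $J\le n$ terms and constants of norm $n^{O(1)}$. Let $t\le n^{-C'}$, where $C'$ is a large absolute constant, and set
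$$\kappa=t^3,\qquad\rho=t^4,\qquad\sigma=t^5,\qquad\delta=t^{14}.$$
We write $O^*(z)$ for a scalar, vector or matrix of norm at most $(n\log(1/t))^{O(1)}z$. The hidden exponents do not depend on $C'$. By choosing $C'$ large, we may therefore assume that every hidden factor is at most $t^{-0.001}$.

Our measures live on pairs $(x,y)\in\mathbb R^m\times\mathbb R^{3n}$. Put $d_0=m+3n$ and $\mu(x,y)=(\sigma x,\delta y)$. For $\lambda\ge0$, define
$$f_{\nu,\lambda}(z)=\int\varphi\big(z-\lambda\mu(x,y)\big)\,d\nu(x,y).$$
Let $\bar\varphi$ be the density of $\mathcal N(0,(1+1/d_0)I_{d_0})$.

**Theorem 4.1.** *There are integers $m\le5J$ and $k=\Theta(Jn)$, determined by the system, with $d_0\le k$ and the following property. In time $\mathrm{poly}(n,\log(1/t))$, one can either correctly report that there is no balanced solution, or construct a uniform measure $\nu_0$ on at most $3k$ points of norm $O^*(1)$ such that:*

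1. *(Completeness.) If there is a balanced solution, then some uniform measure $\nu_*$ on $k$ points of norm $O^*(1)$ satisfies, pointwise and for all $\lambda\ge0$,*
$$|f_{\nu_*,\lambda}-f_{\nu_0,\lambda}|\le O^*(t^{42})\,e^{\lambda^2/4}\,\bar\varphi .$$

2. *(Soundness.) Suppose that a nonnegative measure $\nu$ with at most $k$ atoms satisfies*
$$\Big|\int\mu(x,y)^\alpha\,d(\nu-\nu_0)\Big|\le t^{41.1}\quad\text{for all multi-indices with }|\alpha|\le4.\tag{4.1}$$
*Then some real matrices satisfy every equation to within $O^*(t^{0.1})$.*

### 4.1 Labels

Create four *points* $p_j,l_j,r_j,u_j$ for each term $j$, and one point $z_e$ for each equation $e$. The points index the $m$ coordinates of $x$. The *lines* are the sets
$$\alpha_a=\{p_j,l_j:L_j=X_a\},\qquad\beta_b=\{p_j,r_j:R_j=Y_b\},$$
$$\alpha'_j=\{p_j,u_j\},\qquad\beta'_j=\{u_j,z_e\}\quad(j\in e).$$

A *label* is a line, a singleton or the empty set. We write $\mathbf 1_g$ for the indicator vector of a label $g$. The following labels are *active*, and each has a type:

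- $\{p_j\}$, $\{l_j\}$ and $\{r_j\}$ have type $W$.
- $\alpha_a$ and $\alpha'_j$ have type $A$.
- $\beta_b$ and $\beta'_j$ have type $B$.

Let $G$ be the number of active labels, so that $5J\le G\le7J$. Set $k=G(n+1)$, which is at least $d_0$.

**Lemma 4.2.** *There are a nonnegative quartic $\Psi(x)$ and quadratics $q_h(x)$, one for each active label $h$, with coefficients $O^*(1)$, such that:*

1. *$\Psi(\mathbf 1_g)=0$ and $q_h(\mathbf 1_g)=\mathbb 1[g=h]$ for all labels $g$.*
2. *Every $x\in\mathbb R^m$ can be assigned a label $g$ so that $x-\mathbf 1_g$ and all the differences $q_h(x)-\mathbb 1[g=h]$ are $O^*(\sqrt{\Psi(x)})$.*

*Proof.* Two distinct lines share at most one point. For $\alpha_a$ and $\beta_b$ this follows from Definition 3.1, and the other cases are immediate.

Next, no three lines meet pairwise in three distinct points. The line $\beta'_j$ meets only $\alpha'_j$, at $u_j$, and other lines $\beta'_i$, at $z_e$. Since $\alpha'_j$ is disjoint from those $\beta'_i$, the line $\beta'_j$ is in no such triangle. The line $\alpha'_j$ meets the remaining lines only at $p_j$, so it is in no triangle either. Among any three lines of the forms $\alpha_a$ and $\beta_b$, two are disjoint.

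For each line $g$, let $q_g$ be the product of two fixed coordinates in $g$. For singletons, put $q_{\{v\}}=x_v-\sum_{\text{lines }g\ni v}q_g$. For distinct points $v,w$, let $q_{vw}=q_g$ if both lie on a line $g$, and let $q_{vw}=0$ otherwise. Define
$$\Psi(x)=\sum_v(x_v^2-x_v)^2+\sum_{\{v,w\}}\big(x_vx_w-q_{vw}(x)\big)^2 .$$
Part 1 holds because lines share at most one point.

Conversely, suppose that $\Psi(\mathbf 1_V)=0$ for a set $V$ with at least two points. Every pair in $V$ then lies on a line, and that entire line is contained in $V$. Since there are no triangles, $V$ is a line. Thus the only zeros of $\Psi$ in $\{0,1\}^m$ are the labels.

For part 2, let $\mathbf 1_V$ be a nearest $0/1$ vector to $x$, and let $r=\|x-\mathbf 1_V\|_\infty$. The first sum gives $\sqrt{\Psi(x)}\ge\max(r/2,r^2)$. If $V$ is a label, take $g=V$.

Otherwise, take $g=\emptyset$. We claim that $\sqrt{\Psi(x)}\ge1/20$ in this case. This is clear if $r\ge0.1$. If $r<0.1$, some quadratic $x_vx_w-q_{vw}$ equals $\pm1$ at $\mathbf 1_V$, and it changes by at most $0.42$ between $\mathbf 1_V$ and $x$.

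In both cases, the quantities in part 2 are $O^*(r+r^2+\mathbb 1[g\ne V])=O^*(\sqrt{\Psi(x)})$. ∎

### 4.2 Construction and Completeness

Split $\mathbb R^{3n}$ into three blocks $W,A,B$ of size $n$. Superscripts denote blocks of matrices. Let $\Pi_g$ be the projection onto the block given by the type of $g$.

Given a balanced solution, define a $3n\times n$ matrix $M_g$ for each active label:

| $g$ | $M_g^W$ | $M_g^A$ | $M_g^B$ |
|---|---|---|---|
| $\{p_j\}$ | $I$ | $\rho L_j$ | $\rho R_j^\top$ |
| $\{l_j\}$ | $I$ | $\rho L_j$ | $0$ |
| $\{r_j\}$ | $I$ | $0$ | $\rho R_j^\top$ |
| $\alpha_a$ | $-\rho X_a^\top$ | $I$ | $0$ |
| $\beta_b$ | $-\rho Y_b$ | $0$ | $I$ |
| $\alpha'_j$ | $0$ | $I$ | $-\rho^2(L_jR_j)^\top$ |
| $\beta'_j$ | $0$ | $\rho^2L_jR_j$ | $I$ |

Let $s_0,\dots,s_n\in\mathbb R^n$ be the vertices of a regular simplex with mean $0$ and covariance $I$. Let $\nu_*$ be uniform on the $k$ points $(\mathbf 1_g,M_gs_i)$.

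For a point $v$, consider the sum $\sum_{g\ni v}M_gM_g^\top$. We also allow the extra symbol $v=\bullet$, for which the sum runs over all active labels. Write $L_j^0=L_j$ if $L_j$ is constant and $L_j^0=0$ otherwise, and define $R_j^0$ likewise. The off-diagonal blocks of these sums are:

| $v$ | $AW$ | $WB$ | $AB$ |
|---|---|---|---|
| $p_j$ | $\rho L_j^0$ | $\rho R_j^0$ | $0$ |
| $l_j$ | $\rho L_j^0$ | $0$ | $0$ |
| $r_j$ | $0$ | $\rho R_j^0$ | $0$ |
| $u_j$ | $0$ | $0$ | $0$ |
| $z_e$ | $0$ | $0$ | $\rho^2C_e$ |
| $\bullet$ | $0$ | $0$ | $\rho^2\sum_eC_e$ |

The last row uses the fact that the solution is balanced.

In the diagonal blocks, the unknowns appear in only two ways. They appear in products such as $X_aX_a^\top$, which equal $I$. They also appear in terms of size $O^*(\rho^4)$ that come from $\alpha'_j$ and $\beta'_j$. Let $S_v$ be the matrix obtained by substituting $I$ for the former and dropping the latter. Then $S_v$ can be written down from the system alone, whether or not a solution exists.

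**Algorithm 4.3 (Constructing $\nu_0$).** Let $K$ be a sufficiently large fixed power of $n$.

1. Consider the following convex constraints on matrices $T_g$, one for each active label:
$$T_g\succeq0,\qquad\|T_g-\Pi_g\|\le K\rho,\qquad\Big\|\sum_{g\ni v}T_g-S_v\Big\|\le K\rho^4\ \text{ for all }v,\text{ including }\bullet .$$
Use the ellipsoid method [GLS88] either to establish infeasibility or to satisfy the constraints with $2K$ in place of $K$.
2. In the first case, report that there is no balanced solution.
3. Otherwise, let $s'_0,\dots,s'_{3n}$ be the vertices of a regular simplex in $\mathbb R^{3n}$ with mean $0$ and covariance $I$. Output the uniform measure $\nu_0$ on the points $(\mathbf 1_g,T_g^{1/2}s'_i)$.

A balanced solution makes the constraints feasible, with $T_g=M_gM_g^\top$. So a report in Step 2 is correct.

*Proof of Theorem 4.1(1).* Put $\Delta_g=M_gM_g^\top-T_g$. Then
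$$\Delta_g=O^*(\rho),\qquad\sum_g\Delta_g=O^*(\rho^4),\qquad\sum_{g\ni v}\Delta_g=O^*(\rho^4).\tag{4.2}$$

For any $z,b\in\mathbb R^{d_0}$, the inequality $|z|^2\le(1+\frac1{2d_0})|z-b|^2+(1+2d_0)|b|^2$ gives
$$\varphi(z-b)\le2\exp\Big(2d_0|b|^2-\frac{|z-b|^2}{8d_0}\Big)\bar\varphi(z).$$
Partial derivatives of $\varphi$ of order at most four are $O((1+|z-b|)^4)\,\varphi(z-b)$ at $z-b$. Hence they are $O^*(1)\,e^{\lambda^2/8}\bar\varphi(z)$ whenever $b=\lambda O^*(\sigma)$. This bounds all the derivatives used below.

Expand $\varphi(z-\lambda(\sigma x,\delta y))$ to second order in $y$. The two measures have the same distribution of $x$, and under both, $y$ has conditional mean zero. So the terms of orders zero and one cancel. The remainder contributes $O^*(\lambda^3\delta^3)\,e^{\lambda^2/8}\bar\varphi(z)$. The second-order terms differ by
$$\frac{\lambda^2\delta^2}{2G}\sum_g\Big\langle\Delta_g,\ \nabla_y^2\varphi\big(z-\lambda(\sigma\mathbf 1_g,0)\big)\Big\rangle .$$

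Now expand each Hessian to first order in $\sigma\mathbf 1_g$. The constant and linear terms are multiplied by the two sums in (4.2). The remainder is multiplied by $\Delta_g$. Altogether,
$$|f_{\nu_*,\lambda}-f_{\nu_0,\lambda}|\le O^*\big(\delta^3+\delta^2\rho^4+\delta^2\sigma^2\rho\big)(1+\lambda^4)\,e^{\lambda^2/8}\,\bar\varphi .$$
The three terms equal $t^{42}$, $t^{44}$ and $t^{42}$. ∎

### 4.3 Soundness

Let $\nu$ satisfy (4.1), with atoms $(x_i,y_i)$ of weights $w_i>0$. For a monomial of degree $a$ in $x$ and degree $b$ in $y$, where $a+b\le4$, the integrals under $\nu$ and $\nu_0$ differ by at most
$$t^{41.1-5a-14b}.\tag{4.3}$$

Assign labels to the atoms by Lemma 4.2. Write $\hat y=(1,y)$, and use the superscript $0$ for the added coordinate. Let $Z_g$ be the matrix whose columns are the vectors $\sqrt{Gw_i}\,\hat y_i$ for the atoms labelled $g$. Put $P_g=Z_gZ_g^\top$.

**Lemma 4.4 (The Budget Is Tight).** *Each active label has exactly $n+1$ atoms, and the other labels have none. For an active label $g$, let $U_g$ be the square submatrix of $Z_g$ formed by row $0$ and the block of the type of $g$. Then:*

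1. *$U_gU_g^\top=I+O^*(\kappa)$, and the other two blocks of $Z_g$ are $O^*(\kappa)$.*
2. *Every atom labelled $g$ satisfies $x_i=\mathbf 1_g+O^*(\kappa)$.*
3. *The vectors $P_g^{W0},P_g^{A0},P_g^{B0}$ are $O^*(\kappa^2)$.*

*Proof.* Since $\Psi$ vanishes on the support of $\nu_0$, the bound (4.3) gives
$$\int\Psi\,d\nu=O^*(t^{21}),\qquad\int|\hat y|^2d\nu=O^*(1),\qquad\int|\hat y|^4d\nu=O^*(t^{-15}).$$
By Cauchy–Schwarz,
$$\int\sqrt\Psi\,|\hat y|^2d\nu=O^*(\kappa),\qquad\int\sqrt\Psi\,|\hat y|\,d\nu=O^*(t^{10}).\tag{4.4}$$
For an active label $g$, apply Lemma 4.2 together with (4.4) and (4.3):
$$P_g=G\int q_g\,\hat y\hat y^\top d\nu+O^*(\kappa)=\mathrm{diag}(1,T_g)+O^*(\kappa)=\mathrm{diag}(1,\Pi_g)+O^*(\kappa).\tag{4.5}$$
So $P_g$ has rank at least $n+1$. There are at most $G(n+1)$ atoms in total, which proves the claim about the counts.

Equation (4.5) gives $U_gU_g^\top=I+O^*(\kappa)$. As $U_g$ is square, all its singular values are at least $1/2$. If $V$ is one of the other two blocks of $Z_g$, then (4.5) gives $VU_g^\top=O^*(\kappa)$. Hence $V=O^*(\kappa)$, which proves part 1.

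Every column of $U_g$ has norm at least $1/2$, so $Gw_i|\hat y_i|^2\ge1/4$ for every atom. The first bound in (4.4) now gives $\sqrt{\Psi(x_i)}=O^*(\kappa)$, and part 2 follows.

For part 3, repeat the computation in (4.5) with $y$ in place of $\hat y\hat y^\top$. We have $\int q_g\,y\,d\nu_0=0$. The errors from (4.4) and (4.3) are $O^*(t^{10})$ and $O^*(t^{17})$, and both are $O^*(\kappa^2)$. ∎

**Lemma 4.5 (Linear Relations).** *For every point $v$,*
$$\sum_{g\ni v}P_g^{EE'}=S_v^{EE'}+O^*(\kappa^2)\qquad\text{for }EE'\in\{AW,WB,AB\}.\tag{4.6}$$
*In the block $AB$ we have the sharper estimate*
$$\sum_{g\ni v}P_g^{AB}=S_v^{AB}+O^*(t^{8.1}).\tag{4.7}$$

*Proof.* By (4.3) and Algorithm 4.3, $G\int x_v\,yy^\top d\nu=S_v+O^*(t^{8.1})$. Let $\Xi_{g,v}$ be the diagonal matrix whose entries are $x_{i,v}-\mathbb 1[v\in g]$, for the atoms labelled $g$. By Lemma 4.4, $\Xi_{g,v}=O^*(\kappa)$. We obtain
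$$\sum_{g\ni v}P_g^{EE'}+\sum_gZ_g^E\,\Xi_{g,v}\,(Z_g^{E'})^\top=S_v^{EE'}+O^*(t^{8.1}).\tag{4.8}$$
Since $E\ne E'$, one of $Z_g^E,Z_g^{E'}$ is $O^*(\kappa)$, and the other is $O^*(1)$. This proves (4.6).

Now consider the block $AB$ of (4.6). Labels of type $W$ contribute $O^*(\kappa^2)$, and $S_v^{AB}=O^*(\rho^2)$. So the sum of $P_g^{AB}$ over the lines through any point is $O^*(\kappa^2)$. Apply this first at the points $l_j$ and $r_j$, then at $p_j$, and then at $u_j$. We find in turn that $P_g^{AB}=O^*(\kappa^2)$ for the lines $\alpha_a$ and $\beta_b$, then for $\alpha'_j$, and then for $\beta'_j$.

If $g$ has type $A$, this bound and Lemma 4.4(3) give
$$Z_g^BU_g^\top=(P_g^{B0},P_g^{BA})=O^*(\kappa^2),$$
so $Z_g^B=O^*(\kappa^2)$. Likewise, $Z_g^A=O^*(\kappa^2)$ if $g$ has type $B$. If $g$ has type $W$, both blocks are $O^*(\kappa)$.

In the block $AB$, the second sum in (4.8) is therefore $O^*(\kappa^3)=O^*(t^9)$. This proves (4.7). ∎

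*Proof of Theorem 4.1(2).* Define
$$X_a=-\rho^{-1}P_{\alpha_a}^{AW},\qquad Y_b=-\rho^{-1}P_{\beta_b}^{WB},$$
and let $L_j,R_j$ take the corresponding values. Then $\rho L_j$ and $\rho R_j$ are $O^*(\kappa)$.

In the block $AW$ of (4.6), labels of type $B$ contribute only $O^*(\kappa^2)$. Taking $v=u_j$ gives $P_{\alpha'_j}^{AW}=O^*(\kappa^2)$. Taking $v=p_j$ and $v=r_j$ then gives
$$P_{\{p_j\}}^{AW}=\rho L_j+O^*(\kappa^2),\qquad P_{\{r_j\}}^{AW}=O^*(\kappa^2).$$
In the block $WB$, labels of type $A$ contribute only $O^*(\kappa^2)$. Taking $v=p_j$ and $v=l_j$ gives
$$P_{\{p_j\}}^{WB}=\rho R_j+O^*(\kappa^2),\qquad P_{\{l_j\}}^{WB}=O^*(\kappa^2).$$

Let $g$ have type $W$. Since $U_g$ is square and invertible, Lemma 4.4 yields
$$P_g^{AB}=(Z_g^AU_g^\top)\,(U_gU_g^\top)^{-1}\,(Z_g^BU_g^\top)^\top=P_g^{AW}P_g^{WB}+O^*(\kappa^3).$$
Consequently,
$$P_{\{p_j\}}^{AB}=\rho^2L_jR_j+O^*(\kappa^3),\qquad P_{\{l_j\}}^{AB}=O^*(\kappa^3),\qquad P_{\{r_j\}}^{AB}=O^*(\kappa^3).$$

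Fix an equation $e$. Add the relations (4.7) with coefficient $+1$ at $z_e$ and $p_j$, and coefficient $-1$ at $l_j,r_j,u_j$, for all $j\in e$. These coefficients sum to zero along every line, so all the lines cancel. What remains is
$$\rho^2\sum_{j\in e}L_jR_j=\rho^2C_e+O^*(t^{8.1}).$$
Dividing by $\rho^2=t^8$ completes the proof. ∎

## 5 From Atoms to Gaussians and Back

In this section we show that an accurate hypothesis yields a measure satisfying (4.1). We use two ways of attaching a Gaussian $\Gamma_\mu$ to a vector $\mu\in\mathbb R^{d_0}$. Each comes with a statistic $Z$ that takes values in $\mathbb R^{d_0}$.

**Location model.** Let $\Gamma_\mu=\mathcal N(\mu,I)$, and let $Z$ be the identity map. Hypotheses in this model must have identity covariances.

**Covariance model.** Let $h=\lceil t^{-84}\rceil$. Draw independent standard Gaussians $u,\xi_1,\dots,\xi_{d_0}\in\mathbb R^h$, and let $\Gamma_\mu$ be the law of
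$$(u,v_1,\dots,v_{d_0}),\qquad v_j=\xi_j+\mu_ju/\sqrt h .$$
This is a centered Gaussian. For $|\mu|\le1$, its covariance $\Sigma$ satisfies $\|\Sigma-I\|\le3|\mu|$. Put $Z_j=\langle u,v_j\rangle/\sqrt h$. Hypotheses in this model are arbitrary $k$-GMMs, and singular covariances are allowed.

In either model, write $\Gamma_\nu=\int\Gamma_{\mu(x,y)}\,d\nu$ and $F=\Gamma_{\nu_0}$. For a Gaussian $\mathcal G$, let $\theta(\mathcal G)=\mathbb E_{\mathcal G}Z$. Note that $\theta(\Gamma_\mu)=\mu$.

**Lemma 5.1 (A Known Envelope).** *In either model there is an efficiently samplable distribution $\mathcal E$, depending only on $d_0$ and $h$, with the following property. If the system has a balanced solution, then $|F-\Gamma_{\nu_*}|\le O^*(t^{42})\,\mathcal E$ pointwise.*

*Proof.* In the location model, take $\mathcal E=\bar\varphi$ and $\lambda=1$ in Theorem 4.1(1).

In the covariance model, condition on $u$ and put $\lambda=|u|/\sqrt h$. Under $\Gamma_\nu$, the vector $z=(\langle v_j,u\rangle/|u|)_j$ has density $f_{\nu,\lambda}$. The components of the $v_j$ orthogonal to $u$ are standard Gaussians, independent of $z$.

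Define $\mathcal E$ by drawing $u\sim\mathcal N(0,(1-\frac1{2h})^{-1}I)$, then $z\sim\bar\varphi$, and then standard Gaussian orthogonal components. The function $\varphi(u)e^{\lambda^2/4}$ is at most twice the density of this $u$. The claim now follows from Theorem 4.1(1). ∎

Let $\gamma=t^{41.15}$. Call $\mathcal N(b,\Sigma)$ *tame* if
$$|b|\le c_1\sqrt{\log(1/\gamma)}\qquad\text{and}\qquad\|\Sigma-I\|\le c_2\log^2(1/\gamma),$$
where $c_1$ and then $c_2$ are chosen to be sufficiently large constants. The components of $F$ satisfy $|b|\le1$ and $\|\Sigma-I\|\le1$, so they are tame.

**Lemma 5.2.** *If $d_{\rm TV}(\widehat{\mathcal M},F)\le\gamma$, then every component of $\widehat{\mathcal M}$ that is not tame has weight at most $648\gamma$.*

*Proof.* Let $\mathcal G=\mathcal N(b,\Sigma)$ be such a component. It suffices to find an event with probability at least $1/324$ under $\mathcal G$ and at most $\gamma$ under $F$.

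If $|b|$ violates its bound, use the halfspace $\{\omega:\langle \omega,b\rangle\ge|b|^2\}$. Otherwise, let $\Delta=\|\Sigma-I\|$ and $Q=(\Sigma-I)/\Delta$, and put
$$f(\omega)=(\omega-b)^\top Q(\omega-b)-\mathrm{tr}\,Q .$$
Under $\mathcal G$, this polynomial has mean $\Delta$. By (2.1), the event $\{f\ge\Delta\}$ has probability at least $1/324$.

Under each component of $F$ we have $\|f\|_{L^2}=O(1+|b|^2)$, because $\|Q\|=1$. Apply Fact 2.4 with $p=\log(1/\gamma)$, followed by Markov's inequality. Since $\Delta>c_2\log^2(1/\gamma)$, the same event has probability at most $\gamma$ under $F$. ∎

**Lemma 5.3 (Tame Gaussians Act by Translation).** *For each $|\alpha|\le4$ there is a polynomial $H_\alpha$ such that every tame Gaussian $\mathcal G$ allowed in the model satisfies*
$$\mathbb E_{\mathcal G}H_\alpha(Z)=\theta(\mathcal G)^\alpha+O^*(t^{42}),\qquad\|H_\alpha(Z)\|_{L^{1000}(\mathcal G)}=O^*(1).$$

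*Proof.* Write a sample of $\mathcal G=\mathcal N(b,\Sigma)$ as $\omega=b+(I+E)g$, where $g$ is standard Gaussian and $E=\Sigma^{1/2}-I$. Then $\|E\|\le\|\Sigma-I\|=O^*(1)$. We claim that
$$Z(\omega)=Z(g)+\theta(\mathcal G)+R,\tag{5.1}$$
where $\theta(\mathcal G)=O^*(1)$ and $\|R\|_{L^2}=O^*(t^{42})$. In the location model this holds with $R=0$.

In the covariance model, $Z_j(\omega)=\omega^\top Q_j\omega$ for a symmetric traceless matrix $Q_j$ with $\|Q_j\|\le1$ and $\|Q_j\|_{\rm op}\le h^{-1/2}$. Thus $\theta_j(\mathcal G)=\langle Q_j,\Sigma-I\rangle+b^\top Q_jb=O^*(1)$. Moreover,
$$Z_j(\omega)-Z_j(g)=g^\top(EQ_j+Q_jE+EQ_jE)g+2b^\top Q_j(I+E)g+b^\top Q_jb .$$
This has mean $\theta_j(\mathcal G)$. Its quadratic and linear coefficients have norm $O^*(h^{-1/2})$, so its standard deviation is $O^*(t^{42})$. This proves (5.1).

By Fact 2.4, all $L^p$ norms of $Z(g)$ and $R$ of constant order are $O^*(1)$ and $O^*(t^{42})$, respectively.

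On polynomials of degree at most four in $d_0$ variables, define $(\mathsf Tf)(\theta)=\mathbb Ef(\theta+Z(g))$. The operator $I-\mathsf T$ lowers the degree, so $\mathsf T^{-1}=\sum_{i=0}^4(I-\mathsf T)^i$. Hence $H_\alpha=\mathsf T^{-1}(\theta^\alpha)$ has coefficients $O^*(1)$ and satisfies $\mathbb EH_\alpha(\theta+Z(g))=\theta^\alpha$. Both claims now follow from (5.1) and Hölder's inequality. ∎

**Proposition 5.4.** *Let $\widehat{\mathcal M}=\sum_{i\le k}w_i\mathcal G_i$ be a hypothesis allowed in the model, with $d_{\rm TV}(\widehat{\mathcal M},F)\le\gamma$. Then*
$$\Big|\sum_{i:\ \mathcal G_i\text{ tame}}w_i\,\theta(\mathcal G_i)^\alpha-\int\mu(x,y)^\alpha d\nu_0\Big|\le\tfrac12t^{41.1}\qquad\text{for all }|\alpha|\le4.\tag{5.2}$$

*Proof.* Let $\mathcal M'$ be the unnormalized tame part of $\widehat{\mathcal M}$. By Lemma 5.2, the measure $|\mathcal M'-F|$ has total mass $O(k\gamma)$. Hölder's inequality and Lemma 5.3 give
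$$\Big|\int H_\alpha(Z)\,d(\mathcal M'-F)\Big|\le O(k\gamma)^{0.999}\Big(\int|H_\alpha(Z)|^{1000}\,d(\mathcal M'+F)\Big)^{0.001}=O^*(t^{41.108}).$$
Now apply the first claim of Lemma 5.3 to each component of $\mathcal M'$ and of $F$. ∎

## 6 The Lower Bound: Proof of Theorem 1.3

We now use a robust proper learner with error $\epsilon^{0.98}$ to decide exact-one instances.

**Algorithm 6.1 (Satisfiability from Learning).**

*Input:* An exact-one instance $\Phi$, a choice of model, and a corruption rate $\epsilon=\epsilon(k)\le k^{-C_0}$.

*Operation:*

1. Build the system of Theorem 3.2. This determines $n$ and $k$.
2. Choose $t$ to be a power of $1/2$ with $t^{41.995}\le\epsilon<(2t)^{41.995}$.
3. Run Algorithm 4.3. Reject if it reports that there is no balanced solution.
4. Run the learner on samples from $(1-\epsilon)F+\epsilon\mathcal E$. Reject if it exceeds its time bound or does not output an allowed hypothesis.
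5. Accept if the hypothesis satisfies (5.2), and reject otherwise.

For large $C_0$, the choice of $t$ meets the requirement $t\le n^{-C'}$ of Section 4.

**Lemma 6.2.** *Algorithm 6.1 never accepts an unsatisfiable instance. It accepts a satisfiable instance with probability at least $2/3$.*

*Proof.* Suppose that the algorithm accepts. For each tame component $\mathcal G_i$, place mass $w_i$ at the point $(x,y)$ with $\mu(x,y)=\theta(\mathcal G_i)$. The resulting measure has at most $k$ atoms and satisfies (4.1). By Theorem 4.1(2), the system can be satisfied to within $O^*(t^{0.1})\le n^{-10}$. By Theorem 3.2, $\Phi$ is satisfiable.

Conversely, suppose that $\Phi$ is satisfiable, and let $\mathcal M=\Gamma_{\nu_*}$. Lemma 5.1 gives $|F-\mathcal M|\le\epsilon\mathcal E$, and therefore
$$(1-\epsilon)F+\epsilon\mathcal E\ge(1-\epsilon)\mathcal M .$$
So the learner's input has the form $(1-\epsilon)\mathcal M+\epsilon\mathcal Q$ for a distribution $\mathcal Q$.

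The mixture $\mathcal M$ has $k$ components of weight $1/k$. Their parameters $\mu$ have norm $O^*(t^5)\le\epsilon^{0.1}$. In the location model, the dimension is $d_0\le k$. In the covariance model, the dimension is $(d_0+1)h\le\epsilon^{-3}$, the means are zero, and $\|\Sigma_i-I\|\le1/2$. Thus the promises of Theorems 1.5 and 1.3 hold in the respective models.

With probability at least $2/3$, the learner's output satisfies
$$d_{\rm TV}(\widehat{\mathcal M},F)\le\epsilon^{0.98}+\epsilon=O(t^{41.155})\le\gamma .$$
In that case the algorithm accepts, by Proposition 5.4. ∎

*Proof of Theorem 1.3 and Theorem 1.5(1).* Use the covariance model for the first statement and the location model for the second. Since $k=\Theta(Jn)$, Theorem 3.2 gives
$$N\le k^2\le N\,2^{O(\sqrt{\log k})}.$$
For large $C_1$, this implies $T(k)=2^{o(N)}$. Given a learner with running time $T(k)$, Algorithm 6.1 runs in time $\mathrm{poly}(T(k),1/\epsilon)=2^{o(N)}$. By Lemma 6.2, this contradicts Fact 2.1. ∎

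*Proof of Corollary 1.4.* Use the covariance model with $\epsilon=2^{-\lceil100k^a\rceil}$. For large $k$, we have $\epsilon\le k^{-C_0}$ and $2^{k^a}\epsilon^{0.99}\le\epsilon^{0.98}$. Since $d\le\epsilon^{-3}$, Algorithm 6.1 runs in time $2^{O(k^{a+b})}=2^{o(N)}$. This again contradicts Fact 2.1. ∎

## A Omitted Proofs

*Proof of Theorem 1.5(2).* Take an $\epsilon$-net of the unit ball of size $(k/\epsilon)^{O(k)}$. List all uniform mixtures whose $k$ means lie in the net. The list has size $2^{O(k^2\log k)}$, and one of its members is within $2\epsilon$ of the sampled distribution.

Given $s$ densities that can be sampled and evaluated, one of which is $O(\epsilon)$-close to the sampled distribution, the Scheffé tournament [DL01] selects an $O(\epsilon)$-close density in time $\mathrm{poly}(s,d,1/\epsilon)$. Apply it to the list. ∎

*Proof of Theorem 1.5(3).* Expand $\mathcal M/\varphi=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite polynomials, so that $c_\alpha=\mathbb E_{\mathcal M}h_\alpha$. For a component with mean $\mu$, the part of degree at least ten has $L^2(\varphi)$ norm
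$$\Big(\sum_{r\ge10}|\mu|^{2r}/r!\Big)^{1/2}\le\epsilon .$$

There are $O(k^9)$ coefficients of degree at most nine. Estimate each by the empirical mean $\hat c_\alpha$ of $h_\alpha$, clipped at $\pm O(\log^5(1/\epsilon))$. By Fact 2.4, clipping changes the mean under $\mathcal M$ by at most $\epsilon$. With $\mathrm{poly}(k/\epsilon)$ corrupted samples, all the estimates therefore have error $O(\epsilon\log^5(1/\epsilon))$, with high probability.

The function $\varphi\sum_{|\alpha|\le9}\hat c_\alpha h_\alpha$ is then within $O(k^{4.5}\epsilon\log^5(1/\epsilon))$ of $\mathcal M$ in $L^1$. Output the density proportional to its positive part, which at most doubles the error. For $C\ge C_0$, the error is at most $\epsilon^{0.98}$. ∎

*Proof of Theorem 1.5(4).* Fan and Li [FL23] treat uncorrupted mixtures of $k$ identity-covariance Gaussians with bounded means in dimension $O(k)$. With $(k/\eta)^{O(k)}$ samples and time, they output a $k$-atom measure within transportation distance $\eta$ of the mixing measure. Since $d_{\rm TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le|\mu-\mu'|$, the corresponding mixture has error at most $\eta$. Take $\eta=\epsilon^{0.98}$. ∎

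## B Bit Complexity

We work in the Turing model. The learner may read any number of digits of each sample, and it outputs rational parameters.

The matrices $T_g$ can be taken to be rational. The relaxation from $K$ to $2K$ leaves room to add a small multiple of $I$ to an approximate solution, which makes it positive definite. The atoms of $\nu_0$ can then be computed to any precision in time polynomial in the number of digits. So the digits requested by the learner can be generated with polynomial overhead and total statistical error at most $0.01$. Repeating Algorithm 6.1 restores its success probability.

The thresholds in the definition of tameness may be rounded up to integers. Tameness and $\theta(\mathcal G)$ are then computed exactly from rational parameters. In Step 5, compute the left side of (5.2) to within $t^{42}$, and compare it with a rational threshold between $0.6\,t^{41.1}$ and $0.9\,t^{41.1}$. Every hypothesis that satisfies (5.2) passes this test, and every hypothesis that passes yields (4.1). These are the only two properties of the test used in Lemma 6.2.
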